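\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\sw}{\sigma^{\mathtt{w}}}
\newcommand{\scr}{\sigma^{\mathtt{c}}}
\DeclareMathOperator{\artanh}{artanh}

\title{\LARGE \bf Rationality Thresholds for SIS Epidemic Waves under Logit Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
We study periodic orbits, or waves, in the susceptible-infected-susceptible (SIS) model of Maitra, Paarporn and Eksin, where logit learners decide on social distancing. We ask how rational a population can be before some disease makes it oscillate. We answer this exactly when infection does not raise the gain from defecting against a defector. Up to an explicit threshold that depends only on the payoffs, every trajectory converges for all transmission and recovery rates. Above it, some rates produce a wave. This is also the threshold beyond which the game, frozen at some infection level, has several logit equilibria. We then fix the disease, in the regime where Maitra et al.\ found a local stability threshold for an endemic equilibrium at which half of the population cooperates. Under their free-riding condition, we prove that their threshold is the exact threshold for global stability, and that every wave of the replicator dynamics has a higher mean infection than this equilibrium. Outside this regime, we construct an example in which a unique and locally stable endemic equilibrium coexists with a wave.
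\end{abstract}

\section{Introduction}

People distance when infection is high and relax when it is low. This feedback can settle at a steady state, or it can produce recurrent waves. The local stability of an equilibrium does not decide between these outcomes, because an outbreak usually starts far from the endemic state. Moreover, the rates of a new disease are unknown in advance. It is therefore useful to know which populations settle down whatever the disease and the initial state.

Several works couple SIS epidemics to imitation \cite{paarporn2023,satapathi}, and the authors in \cite{frieswijk} gave sufficient conditions for waves in one such model. In feedback-evolving games \cite{weitz}, the payoff matrix varies linearly with an environmental state. The authors in \cite{gong} used a Dulac function to exclude cycles in such games under replicator-mutator dynamics. The payoff determinant that appears in our results also appears in \cite{weitz,gong}.

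For logit learning in a fixed game, convergence at low rationality is studied in \cite{cianfanelli,wang}, and the equilibria of two-strategy games are counted in \cite{lambert}. For a resource model with logit learning, Paarporn \cite{madness} found a Hopf bifurcation in the rationality parameter; see also \cite{gavin}. The closest work is that of Maitra, Paarporn and Eksin \cite{source}, who introduced the model studied here. When the payoffs and rates satisfy a certain equality, they found a rationality $\scr$ at which an endemic equilibrium loses stability. Their stability results are local, and their comparison of oscillations under logit and imitative learning is numerical.

In this paper, we ask: \emph{how rational can a population be before some disease makes it oscillate?} Provided that infection does not raise the gain from defecting against a defector, the answer is static. Some disease produces a wave if and only if the game frozen at some infection level has more than one logit equilibrium (Theorem~\ref{thm:main}). The main step is a Dulac function chosen by a minimax argument, which is sharp up to this threshold. We further prove that $\scr$ is the exact threshold for global stability, in the regime where \cite{source} derives it and under the free-riding condition of that paper (Theorem~\ref{thm:gas}). Local stability does not imply global stability in general (Proposition~\ref{prop:hidden}).

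Section~\ref{sec:model} recalls the model, and Section~\ref{sec:char} gives a convergence criterion valid for all payoffs. Section~\ref{sec:exist} determines when waves exist. Section~\ref{sec:stab} treats global stability for a fixed disease and compares logit learning with imitation. Section~\ref{sec:num} evaluates the thresholds on the examples of \cite{source}, and Section~\ref{sec:conc} lists what remains open.

\section{Coupled Epidemic and Logit Dynamics}
\label{sec:model}

Let $I\in[0,1]$ be the infected fraction and $x\in[0,1]$ the fraction that cooperates by distancing. The model of \cite{source} is
\begin{equation}
\begin{aligned}
\dot I&=\beta(1-x)I(1-I)-\gamma I,\\
\dot x&=\frac{1}{1+e^{\sigma\Delta\mathcal U(x,I)}}-x,
\end{aligned}
\label{eq:model}
\end{equation}
where $\sigma\in[0,\infty)$ is the rationality. We call a pair $\beta,\gamma>0$ a \emph{disease} and write $\mathcal R_0=\beta/\gamma$. The gain from defection is
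\[
\Delta\mathcal U(x,I)=x\,u_C(I)+(1-x)\,u_D(I),
\]
where the gains against a cooperator and a defector are
\[
u_C=(1-I)a+Ic,\qquad u_D=(1-I)b+Id .
\]
In the notation of \cite{source},
\[
(a,b,c,d)=(\delta_{TR1},\delta_{PS1},\delta_{TR0},\delta_{PS0}).
\]
As in \cite{source}, we always assume $a,b>0$. The \emph{free-riding condition} is $a\ge b$, and we assume it only where stated.

The unit square is positively invariant. An equilibrium of \eqref{eq:model} is called a stationary logit equilibrium (SLE). A \emph{wave} is a nonconstant periodic orbit, stable or not. An endemic SLE is globally asymptotically stable (GAS) if it is locally asymptotically stable (LAS) and attracts every trajectory with $I(0)>0$.

We use the coordinates $z=1-2x$ and $v=\ln\frac{I}{1-I}$. With $\psi=\tanh$ and $\nu=\beta/2$, the system becomes
\begin{equation}
\dot z=F:=\psi(w)-z,\qquad \dot v=\nu(z-n),
\label{eq:zv}
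\end{equation}
where $w=\sigma\Delta\mathcal U/2=w_0+mz$ and
\begin{gather*}
w_0=\frac\sigma4(u_D+u_C),\qquad m=\frac\sigma4(u_D-u_C),\\
n=\frac{2}{\mathcal R_0(1-I)}-1 .
\end{gather*}
These three quantities depend only on the infection level. So does $h:=w_0+mn$, the value of $w$ where $\dot v=0$. Note that
\[
n':=\dd n/\dd v=(1+n)I>0\quad\text{for }0<I<1 .
\]

\begin{lemma}
\label{lem:basic}
The following hold for every disease and $\sigma$.
\begin{itemize}
\item[(i)] There are finitely many SLE. Exactly one is disease-free, and there $z\ge0$ and $\partial_zF<0$.
\item[(ii)] Every $\omega$-limit set lies in $\{|z|<1,\ I<1\}$, and can meet $\{I=0\}$ only at the disease-free SLE.
\item[(iii)] If $\beta(1-x)>\gamma$ at the disease-free SLE, then the $\omega$-limit set of every trajectory with $I(0)>0$ lies in $\{I>0\}$.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

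\section{Frozen Games and Convergence}
\label{sec:char}

\subsection{Coordination Margin}

\begin{definition}
The \emph{frozen game} at level $I$ has payoff differences $u_C(I)$ and $u_D(I)$. Its \emph{logit equilibria} are the zeros of $F(\cdot,I)$. The \emph{coordination margin} is
\[
\mu:=\max_{0\le I\le1}\ \min\{-u_C(I),\,u_D(I)\}.
\]
\end{definition}

Thus $\mu>0$ exactly when full cooperation and full defection are both strict Nash equilibria of some frozen game.

\subsection{A Convergence Criterion}

The direct Bendixson test for \eqref{eq:zv} asks for $\partial_zF\le0$ everywhere, which can fail far below the true threshold. We instead divide $F$ by an affine function of $z$.

\begin{lemma}
\label{lem:dulac}
For $|\theta|\le1$ and all real $w$,
\begin{equation}
\psi'(w)(1-\theta w)\le1-\theta\psi(w).
\label{eq:psi}
\end{equation}
Consequently, for $|z|<1$ and $\ell=1-\theta z$,
\begin{align}
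\ell^2\,\partial_z(F/\ell)&=\psi'(w)\,m\ell-\big(1-\theta\psi(w)\big)\label{eq:id}\\
&\le\psi'(w)\,(m+\theta w_0-1).\label{eq:key}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:psi} is affine in $\theta$ and $\psi$ is odd, so it suffices to take $\theta=1$. For $w\ge1$ the left side is nonpositive. For $0\le w\le1$, use $\psi'\le1$ and $\psi(w)\le w$. For $w<0$, use $\psi'\le1$ and $|w|\psi'(w)\le|\psi(w)|$. Identity \eqref{eq:id} is the quotient rule. Since $m\ell=m+\theta w_0-\theta w$, inequality \eqref{eq:key} follows from \eqref{eq:psi}.
\end{proof}

The sign of the bound \eqref{eq:key} does not depend on $z$. We combine it with the following form of the Bendixson--Dulac argument.

\begin{lemma}
\label{lem:conv}
Let $z_-\in\{-1,0\}$, and suppose that $F>0$ whenever $z\le z_-$ and $I<1$. Suppose also that some smooth function $\ell(z)>0$ on $(z_-,1)$ satisfies $\partial_z(F/\ell)\le0$ for all $I\in(0,1)$. Then each frozen game with $0<I<1$ has a unique logit equilibrium. Moreover, for every disease, every trajectory converges to an SLE.
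\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{proposition}
\label{prop:mu}
If $\sigma\mu\le2$, then both conclusions of Lemma~\ref{lem:conv} hold.
\end{proposition}
\begin{proof}
The function
\[
m+\theta w_0=\frac\sigma2\Big(\frac{1+\theta}2\,u_D-\frac{1-\theta}2\,u_C\Big)
\]
is affine in each of $\theta\in[-1,1]$ and $I\in[0,1]$. By the minimax theorem,
\[
\min_\theta\max_I\,(m+\theta w_0)=\max_I\min_\theta\,(m+\theta w_0)=\frac{\sigma\mu}2 .
\]
Take a minimizing $\theta$. By \eqref{eq:key}, Lemma~\ref{lem:conv} applies with $z_-=-1$ and $\ell=1-\theta z$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:mu} uses only that $\psi:\mathbb R\to(-1,1)$ is analytic, odd, increasing and concave on $[0,\infty)$, with $\psi'(0)=1$. It therefore also covers probit choice. It covers a population of finitely many groups with different rationalities as well, with $x$ the aggregate cooperation and $\sigma$ the mean rationality.
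\end{remark}

\section{Existence of Epidemic Waves}
\label{sec:exist}

We divide the payoffs into three classes and define a \emph{wave threshold} $\sw$ in each.
\begin{itemize}
\item[(P1)] If $c\ge0$ or $ad\le bc$, then $\sw:=\infty$.
\item[(P2)] If $c<0$, $ad>bc$ and $c+d\le0$, then
\begin{equation}
\sw:=\frac{2(a+b-c-d)}{ad-bc}.
\label{eq:sw}
\end{equation}
\item[(P3)] If $c<0<c+d$, then
\[
\sw:=\min_{\frac{d}{d-c}<x<1}\ \frac{\ln\big((1-x)/x\big)}{cx+d(1-x)} .
\]
\end{itemize}
The last minimum exists, since the ratio is positive and tends to infinity at both ends. When $c+d\le0$, we also set
\begin{equation}
I^\circ:=\frac{a+b}{a+b-c-d},\qquad \mu^\circ:=\frac{ad-bc}{a+b-c-d}.
\label{eq:circ}
\end{equation}
Then $I^\circ\in(0,1]$ and $u_D(I^\circ)=-u_C(I^\circ)=\mu^\circ$. In class (P2), $\sw=2/\mu^\circ$.

\begin{theorem}
\label{thm:main}
Suppose that $d\le b$ or $c+d\ge0$. Then the following are equivalent:
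\begin{itemize}
\item[(i)] $\sigma\le\sw$;
\item[(ii)] every frozen game with $0<I<1$ has a unique logit equilibrium;
\item[(iii)] for every disease, every trajectory converges to an SLE;
\item[(iv)] no disease produces a wave.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (iv). We first show that (i) implies (ii) and (iii). By Proposition~\ref{prop:mu}, we may take $\sigma>0$.

In class (P1), either $u_C\ge0$ on $[0,1]$, or
\[
au_D-bu_C=I(ad-bc)\le0 .
\]
In both cases $\mu\le0$, and Proposition~\ref{prop:mu} applies.

In class (P2), $-u_C$ is increasing. By hypothesis, either $u_D$ is nonincreasing or $I^\circ=1$. Hence $\mu=\mu^\circ=2/\sw$, and Proposition~\ref{prop:mu} applies again.

In class (P3), the condition $\sigma\le\sw$ says that $w(z,1)\ge\artanh z$ for $-1<z\le0$. On this interval we also have $w(z,0)>0\ge\artanh z$. As $w$ is affine in $I$, it follows that $F>0$ for $z\le0$ and $I<1$. For $0\le z\le1$ we have $w>0$, because $w_0>0$ and $u_D>0$. Therefore, for $z>0$,
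\[
z^2\partial_z(F/z)=\psi'(w)(w-w_0)-\psi(w)<0 .
\]
Lemma~\ref{lem:conv} applies with $z_-=0$ and $\ell=z$.

Now let $\sigma>\sw$. We show that (ii) and (iv) fail. Put $z_1=0$ in class (P2), and let $z_1<0$ be the zero of $w(\cdot,1)$ in class (P3). On $(-1,z_1]$ we have $w(z,1)\le0<w(z,0)$. Hence $\partial_IF<0$ there, and $F=0$ is the graph of
\[
I=\phi(z):=\frac{w(z,0)-\artanh z}{w(z,0)-w(z,1)}>0 .
\]
Note that $\phi\to\infty$ as $z\to-1$. In class (P2), $\phi(0)=I^\circ\le1$, and $\phi'(0)$ has the sign of $m(I^\circ)-1=\sigma/\sw-1>0$. In class (P3), $\phi(z)<1$ is equivalent to $w(z,1)<\artanh z$, which holds somewhere but fails at $z_1$. In both classes, $\phi$ thus has an interior minimum with value in $(0,1)$. Every slightly larger value is taken at least twice, so (ii) fails.

Since $\phi$ is analytic and nonconstant, there is a point $z$ just to the right of the minimizer at which $I=\phi(z)$ satisfies
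\[
0<(1+z)\phi'(z)<1-I .
\]
Set $\mathcal R_0=2/((1+z)(1-I))$. Then $(z,I)$ is an SLE for every $\nu>0$. At this point $\partial_zF=|\partial_IF|\,\phi'$, so the Jacobian $\mathcal J$ of \eqref{eq:zv} has
\begin{align*}
\mathtt{Tr}[\mathcal J]&=|\partial_IF|\,\phi'-\nu(1+z)I,\\
\mathtt{Det}[\mathcal J]&=\nu I\,|\partial_IF|\,\big(1-I-(1+z)\phi'\big)>0 .
\end{align*}
The trace has a simple zero at some $\nu>0$. By Hopf's theorem \cite{marsden}, a transversal crossing of a complex pair of eigenvalues in an analytic planar family gives a periodic orbit at or near the crossing. Hence (iv) fails.
\end{proof}

The equivalence of (i) and (ii) concerns fixed games and is close to \cite[Theorem~4.2]{lambert}. In particular, $2/\mu^\circ$ is the pitchfork point found there, applied to the frozen game at $I^\circ$. The new content is the equivalence with (iii) and (iv). Under the hypothesis of the theorem, the lag between infection and behavior cannot sustain a wave unless behavior has several steady states at some fixed infection level. The theorem does not require the endemic SLE to be unique.

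\begin{remark}
\label{rem:gap}
The theorem omits only the payoffs with $b<d<-c$. For these, $\mu=d$, so (iii) holds for $\sigma\le2/d$. The proof above still produces a wave for $\sigma>\sw$. We do not decide the range between these values.
\end{remark}

\section{Global Stability of SLE and Cost of Waves}
\label{sec:stab}

A given disease need not produce waves as soon as $\sigma$ exceeds $\sw$. We now locate its own threshold when
\begin{equation}
\begin{gathered}
\mathcal R_0>2,\qquad \gamma b+(\beta-\gamma)d\le0,\\
2\gamma(a+b)+(\beta-2\gamma)(c+d)=0 .
\end{gathered}
\label{eq:regime}
\end{equation}
These are the hypotheses of \cite[Theorem~2]{source}: given the equality, the uniqueness condition used there reduces to the second inequality. They imply $d<0$, $c+d<0$ and $I^\circ=1-2/\mathcal R_0$. The state $(x,I)=(1/2,I^\circ)$ is an SLE for every $\sigma$, denoted $\mathbf z^*_{\mathtt{EE(int)}}$.

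The quantity $\mathcal A$ of \cite{source} equals $-2\beta\mu^\circ$. If $ad>bc$, the payoffs are in class (P2), and the local stability threshold of \cite{source} can be written as
\begin{equation}
\scr=(1+\beta/2-\gamma)\,\sw=(1+\nu I^\circ)\,\sw .
\label{eq:sc}
\end{equation}

\subsection{GAS of $\mathbf z^*_{\mathtt{EE(int)}}$}

\begin{theorem}
\label{thm:gas}
Suppose that \eqref{eq:regime} holds.
\begin{itemize}
\item If $ad\le bc$, then $\mathbf z^*_{\mathtt{EE(int)}}$ is GAS for every $\sigma\ge0$.
\item If $ad>bc$ and $a\ge b$, then it is GAS for $0\le\sigma\le\scr$.
\item If $ad>bc$ and $\sigma>\scr$, then the $\omega$-limit set of every other trajectory with $I(0)>0$ is a wave.
\end{itemize}
\end{theorem}

To prepare the proof, let $\sigma>0$ and define
\begin{gather*}
\alpha=\frac{\sigma\mu^\circ}2,\quad k=-\frac{\sigma(c+d)}4,\quad\theta=\frac{a-b-c+d}{a+b-c-d},\\
j=\frac{I-I^\circ}{1-I^\circ}=\frac n{1+n}.
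\end{gather*}
Direct substitution gives $n'=n+I^\circ$ and
\begin{equation}
w_0=-kj,\qquad m=\alpha+\theta kj .
\label{eq:wm}
\end{equation}
Since $jn=n-j\ge0$, we have two expressions for $h$:
\begin{align}
h&=j\,[\alpha(1+n)-k(1-\theta n)]\label{eq:h1}\\
&=(\alpha-k)n+k(1+\theta)(n-j).\label{eq:h2}
\end{align}
The bracket in \eqref{eq:h1} is affine in $n$. It is negative at $n=-I^\circ$, where $I=0$ and $h>0$. It is nonpositive at $n=1$ by the second inequality in \eqref{eq:regime}. Thus it is negative on $[-I^\circ,1)$, and
\begin{equation}
k>\alpha,\qquad k(1-\theta)\ge2\alpha .
\label{eq:k}
\end{equation}
In particular, $h$ has the sign of $-n$ on this interval. An endemic SLE solves $\psi(h)=n$, so $\mathbf z^*_{\mathtt{EE(int)}}$ is the only one. Its Jacobian satisfies
\begin{equation}
\begin{aligned}
\mathtt{Tr}[\mathcal J]&=\alpha-1-\nu I^\circ,\\
\mathtt{Det}[\mathcal J]&=\nu I^\circ(k-\alpha+1)>0,
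\end{aligned}
\label{eq:jac}
\end{equation}
in agreement with \cite{source}. We need two lemmas for the range between $\sw$ and $\scr$.

\begin{lemma}
\label{lem:secant}
Let $B,\eta,h,m$ be real numbers with $0\le\eta\le1<B$ and $m\le B+\eta h$. Then, for every $q\ne0$,
\[
\frac{\psi(h+mq)-\psi(h)}q<B+\eta\psi(h).
\]
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{lemma}
\label{lem:floquet}
Suppose that \eqref{eq:regime} holds, $ad>bc$, $a\ge b$ and $\sw<\sigma\le\scr$. Then every wave is hyperbolic and attracting.
\end{lemma}
\begin{proof}
We have $bc<ad\le bd$. Hence $c<d<0$ and $0<\theta<1$. Also $\alpha=\sigma/\sw>1$. Put
\[
\lambda=\alpha-1,\qquad\rho=\lambda/I^\circ .
\]
By \eqref{eq:sc}, $0<\lambda<\rho\le\nu$. Therefore
\begin{equation}
\nu n'\ge\lambda+\rho n>0,\qquad m\le\alpha+\theta kn .
\label{eq:two}
\end{equation}
We distinguish two cases by comparing the slopes $\rho$ and $\theta k$.

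\emph{Case 1: $\theta k<\rho$.} We show that there is no wave. Let
\[
\eta=\frac{\rho-\theta k}{k-\alpha+1},\qquad B=\alpha+(\rho-\eta)n .
\]
Then $0<\eta<\rho$, so $n>-I^\circ$ gives $B>1$. The free-riding condition says that $m\le0$ at $I=0$, that is, $\theta k\ge\alpha(1-I^\circ)/I^\circ$. Together with \eqref{eq:k}, this yields
\[
\rho-\theta k\le\alpha-1/I^\circ<\alpha\le k-\alpha ,
\]
so $\eta<1$. By \eqref{eq:h2}, $h-n\ge-(k-\alpha+1)n$. Hence
\[
B+\eta h=\alpha+\rho n+\eta(h-n)\ge\alpha+\theta kn\ge m,
\]
and Lemma~\ref{lem:secant} applies at every infection level.

Set $q=z-n$ and $g=n-\psi(h)$, so that $w=h+mq$. Then $\dot v=\nu q$ and, for $q\neq0$,
\begin{gather*}
\dot q=-g\,(1+\eta q)-Mq,\\
M:=1+\nu n'-\eta g-\frac{\psi(h+mq)-\psi(h)}q .
\end{gather*}
By \eqref{eq:two}, $1+\nu n'-\eta g\ge B+\eta\psi(h)$, so $M>0$. In particular $\dot q>0$ on the line $1+\eta q=0$. A wave contains a point with $q=0$, so it lies in $\{1+\eta q>0\}$. There we use the classical first integral of the system with $M=0$,
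\[
V=\nu\int_0^q\frac{s\,\dd s}{1+\eta s}+\int g\,\dd v .
\]
It satisfies $\dot V=-\nu Mq^2/(1+\eta q)<0$ for $q\ne0$, and $\dot V=0$ for $q=0$. This is impossible on a wave.

\emph{Case 2: $\theta k\ge\rho$.} Consider a wave of period $T$. By Poincar\'e's criterion, it suffices to show that the integral of the divergence,
\[
E=\int_0^T\big(\psi'(w)m-1-\nu n'\big)\,\dd t,
\]
is negative. Since $\dot v=\nu(z-n)$, every piecewise continuous $f$ satisfies
\begin{equation}
\int_0^Tf(v)\,z\,\dd t=\int_0^Tf(v)\,n\,\dd t .
\label{eq:avg}
\end{equation}
Let $\Omega\subset[0,T]$ be the set of times at which $m>0$. Let $|\Omega|$ be its measure, and put $N=\int_\Omega n\,\dd t$. By \eqref{eq:two},
\begin{equation}
E\le\int_\Omega\psi'(w)m\,\dd t-T-\lambda|\Omega|-\rho N .
\label{eq:E}
\end{equation}

Suppose first that $N\le0$. The wave surrounds the SLE, so it meets $I=I^\circ$ at some $z\ne0$. There $m>0$ and $\psi'(w)<1$. Thus
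\[
\int_\Omega\psi'(w)m\,\dd t<\int_\Omega m\,\dd t\le\alpha|\Omega|+\theta kN,
\]
and $E<|\Omega|-T+(\theta k-\rho)N\le0$.

Suppose now that $N>0$, and let $\ell=1-\theta z$. By \eqref{eq:wm}, $m\ell=\alpha-\theta w$. Hence \eqref{eq:psi} gives
\begin{equation}
\psi'(w)m\le\frac{1-\theta\psi(w)}\ell+\lambda\frac{\psi'(w)}\ell .
\label{eq:split}
\end{equation}
The first term is positive and equals $1+\dot\ell/\ell$, so its integral over $\Omega$ is at most $T$. For the second term, we use $\psi'(w)=1-(z+\dot z)^2$ to obtain
\begin{equation}
\frac{\psi'(w)}\ell\le\frac{1-z^2-2z\dot z}\ell\le1+\theta z-\frac{2z\dot z}\ell .
\label{eq:second}
\end{equation}
On the complement $\Omega^c$ we have $m\le0$, and so $n<0<w_0$. At such an infection level, \eqref{eq:id} shows that $F/\ell$ decreases in $z$. Its value at $z=0$ is $\psi(w_0)$, so $z\dot z/\ell\le z\psi(w_0)$. By \eqref{eq:avg},
\[
\int_{\Omega^c}\frac{z\dot z}\ell\,\dd t\le\int_{\Omega^c}n\,\psi(w_0)\,\dd t\le0 .
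\]
The integral of $z\dot z/\ell$ over a period is zero, so its integral over $\Omega$ is nonnegative. Now \eqref{eq:avg}, \eqref{eq:split} and \eqref{eq:second} give
\[
\int_\Omega\psi'(w)m\,\dd t\le T+\lambda|\Omega|+\lambda\theta N .
\]
By \eqref{eq:E}, $E\le(\lambda\theta-\rho)N<0$.
\end{proof}

\emph{Proof of Theorem~\ref{thm:gas}:}
The case $\sigma=0$ is immediate, since then $\dot z=-z$. At the disease-free SLE, $\beta(1-x)\ge\beta/2>\gamma$. By Lemma~\ref{lem:basic}, the $\omega$-limit set of a trajectory with $I(0)>0$ is a compact subset of the open square. By the Poincar\'e--Bendixson theorem, it contains $\mathbf z^*_{\mathtt{EE(int)}}$ or is a wave.

For $\sigma\le\sw$, the SLE is a sink by \eqref{eq:jac}. Since $d<0<b$, Theorem~\ref{thm:main} excludes waves. This proves the first item, and the second item for $\sigma\le\sw$. For $\sigma>\scr$ the SLE is a source, which proves the third item.

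Let $a\ge b$ and $\sw<\sigma<\scr$. The SLE is a sink, and every wave is attracting by Lemma~\ref{lem:floquet}. The basin of the SLE and the union of the basins of the waves are then disjoint open sets that cover the open square. By connectedness, there is no wave.

Finally, let $\sigma=\scr$. A wave would be hyperbolic by Lemma~\ref{lem:floquet} and would persist for slightly smaller $\sigma$. So there is none. The SLE has nonzero imaginary eigenvalues and no closed orbits around it, so it is LAS or repelling. If it were repelling, the first paragraph would give a wave. It is therefore LAS, and hence GAS. \hfill$\blacksquare$

\subsection{Waves around a Stable SLE}

Without \eqref{eq:regime}, linearization can miss a wave.

\begin{proposition}
\label{prop:hidden}
There are payoffs with $a=b=d$, a rationality and a disease such that the endemic SLE is unique and LAS, yet every trajectory with sufficiently small $I(0)>0$ approaches a wave.
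\end{proposition}
\begin{proof}
See the Appendix.
\end{proof}

These payoffs satisfy both the free-riding condition and the hypothesis of Theorem~\ref{thm:main}. A similar coexistence was found numerically in a different behavioral epidemic model in \cite{morsky}.

\subsection{Comparison with Replicator Dynamics}

In one simulation in \cite{source}, imitation oscillates with a mean infection above $I^\circ$. We prove that this happens for every wave in the present regime. The argument is a variant of Volterra's averaging principle \cite{hofbauer}.

\begin{proposition}
\label{prop:rep}
Suppose that \eqref{eq:regime} holds and $a\ge b$. Replace the logit equation by $\dot x=-\sigma x(1-x)\Delta\mathcal U$, where $\sigma>0$ is now the imitation rate. Then the mean infection $\bar I$ over any wave satisfies $\bar I>1-2/\mathcal R_0$.
\end{proposition}
\begin{proof}
The behavioral equation is $\dot z=(1-z^2)w$, and a wave lies in the open square. After division by $1-z^2$, the vector field in $(z,v)$ has divergence $m-\nu n'/(1-z^2)$. A wave therefore requires $m>0$ somewhere. As $m$ is affine in $I$ and $m(0)\le0$, we obtain $m(1)=\alpha+\theta k>0$. By \eqref{eq:h2},
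\[
h=(\alpha+\theta k)\,n-k(1+\theta)\,j ,
\]
which is strictly convex in $I$. The mean of $w=\frac{\dd}{\dd t}\artanh z$ over the wave is zero. By \eqref{eq:avg}, the mean of $h$ is zero too. Jensen's inequality gives $h(\bar I)<0$. Since $h\ge0$ on $[0,I^\circ]$, we conclude that $\bar I>I^\circ$.
\end{proof}

Under these hypotheses, logit learning in the GAS range of Theorem~\ref{thm:gas} thus has a lower long-run infection than every wave of imitation, from every initial state.

\section{Numerical Examples}
\label{sec:num}

We evaluate the thresholds for the two parameter sets of \cite{source}. The first has $(a,b,c,d)=(0.3,0.2,0.1,-0.2)$, which is in class (P1). Every trajectory converges, for every rationality and every disease.

The second has $(a,b,c,d)=(1.5,0.25,-6.75,-0.25)$ and $(\beta,\gamma)=(0.5,0.2)$. The elementary condition $m\le1$, which ensures $\partial_zF\le0$, excludes waves only for $\sigma\le8/13$. Here $\mu=0.15$, so Theorem~\ref{thm:main} excludes them for every disease up to $\sw=40/3$. For the given disease, Theorem~\ref{thm:gas} shows that the endemic SLE is GAS exactly when $\sigma\le14$.

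The convergence simulated in \cite{source} at $\sigma=13.5$ thus holds from every state with $I(0)>0$. Since $13.5>\sw$, some other disease must make the same population oscillate. One example is $(\beta,\gamma)=(0.1,0.04)$, which has the same $\mathcal R_0$ but $\scr=202/15<13.5$.

\section{Conclusions and Future Work}
\label{sec:conc}

For all payoffs outside the region $b<d<-c$, we showed that some SIS disease produces a wave under logit learning exactly when some frozen game has several logit equilibria. In the regime \eqref{eq:regime} with free riding, we showed that the local threshold $\scr$ is also the global one, and that waves of imitation raise the mean infection.

We have not closed the gap in Remark~\ref{rem:gap}, and we do not know whether the second item of Theorem~\ref{thm:gas} holds for $a<b$. The number of waves for $\sigma>\scr$ and their mean infection are also open.

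\appendix

\underline{\textbf{Proof of Lemma \ref{lem:basic}:}}

\begin{proof}
(i) Endemic SLE correspond to zeros of $\psi(h)-n$ with $0<I<1-1/\mathcal R_0$. If this interval is nonempty, the function is analytic on its closure and negative at its right end. So there are finitely many zeros.

Now let $I=0$. For $\sigma=0$ we have $F=-z$. For $\sigma>0$ we have $w>0$ and $w_0>0$, so every zero of $F$ has $z>0$ and
\[
z\,\partial_zF=\psi'(w)(w-w_0)-\psi(w)<0 .
\]
Since $F>0$ at $z=-1$ and $F<0$ at $z=1$, there is exactly one zero.

(ii) An $\omega$-limit set is compact and invariant in both time directions. The field points strictly inward on $z=\pm1$ and on $I=1$, so the set avoids these sides. On $I=0$, every nonconstant orbit leaves the square in backward time, by (i).

(iii) The disease-free SLE is then a hyperbolic saddle whose stable manifold lies in $\{I=0\}$. The trajectory therefore does not converge to it. By the Butler--McGehee lemma \cite{smith}, an $\omega$-limit set that properly contains a hyperbolic equilibrium contains another point of its stable manifold. This is excluded by (ii).
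\end{proof}

\underline{\textbf{Proof of Lemma \ref{lem:conv}:}}

\begin{proof}
Fix $I\in(0,1)$. The zeros of $F$ lie in $(z_-,1)$ and are isolated by analyticity. Since $F/\ell$ is monotone and changes sign, there is exactly one.

Consider a trajectory with $\omega$-limit set $L$. At a point of $L$ where $z$ is least, we have $F=0$. Hence $L\subset\{z>z_-\}$. On the strip $z_-<z<1$, $v\in\mathbb R$, the field \eqref{eq:zv} divided by $\ell$ has divergence
\[
\partial_z(F/\ell)-\nu n'/\ell<0 .
\]

Suppose that $L$ contains a point $p$ with $I>0$ that is not an SLE. Take a small flow box around a transversal through $p$. The trajectory meets the transversal at successive points $p_i\to p$. For large $i$, the arc from $p_i$ to $p_{i+1}$ and the segment between these points form a Jordan curve in the strip. Only the segment contributes to the flux of the divided field across this curve, so the flux tends to zero.

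The two remaining parts of the transversal lie on opposite sides of the curve. The interior therefore contains the part of the flow box over one of them. This part has area bounded below, and on it the divergence is bounded away from zero. This contradicts the divergence theorem.

By Lemma~\ref{lem:basic}, $L$ thus consists of finitely many SLE. Being connected, it is a single point.
\end{proof}

\underline{\textbf{Proof of Lemma \ref{lem:secant}:}}

\begin{proof}
The right side is positive, so we may assume $m>0$. The left side is then $m\chi$, where $\chi\in(0,1)$ is the slope of the chord of $\psi$ between $h$ and $h+mq$. If $h\le0$, then
\[
m\chi<B+\eta h\le B+\eta\psi(h).
\]
Let $h>0$. If $h+mq\ge0$, concavity gives $\chi\le\psi(h)/h$. If $h+mq=-\xi<0$, then
\[
\chi=\frac{\psi(h)+\psi(\xi)}{h+\xi}\le\frac{\psi(h)+\psi(\xi)}{h+\psi(\xi)} .
\]
The ratio $(\psi(h)+s)/(h+s)$ increases in $s\ge0$. In both cases we therefore have $\chi\le(\psi(h)+1)/(h+1)$, that is, $h\chi\le\psi(h)+1-\chi$. Hence
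\[
m\chi\le(B+\eta h)\chi\le B+\eta\psi(h)-(B-\eta)(1-\chi),
\]
and the last product is positive.
\end{proof}

\underline{\textbf{Proof of Proposition \ref{prop:hidden}:}}

\begin{proof}
Take $\sigma=1$, $\beta=50$, $\gamma=r\beta$ and
\[
a=b=d=\frac54+\ln4,\qquad c=a-\frac{25}{4\epsilon}.
\]
With $I=\epsilon e^y$, system \eqref{eq:model} becomes
\begin{align*}
\dot y&=\beta\big((1-x)(1-\epsilon e^y)-r\big),\\
\dot x&=H(y,x):=\frac1{1+\exp(a-\frac{25}4xe^y)}-x .
\end{align*}
This family is smooth at $\epsilon=0$. For $\epsilon=0$ and $r$ near $4/5$, its equilibrium has $x=1-r$ and
\begin{equation}
\frac{25}4xe^y=a+\ln\frac x{1-x}.
\label{eq:null}
\end{equation}
The trace there is $(1-x)(a+\ln\frac x{1-x})-1$. It vanishes at $x=1/5$, with derivative $15/4$ in $x$. At $(y,x)=(0,1/5)$,
\begin{gather*}
H_y=\tfrac15,\quad H_{yy}=\tfrac7{20},\quad H_{yx}=\tfrac74,\\
H_{xx}=\tfrac{15}4,\quad H_{yyx}=\tfrac{53}{16},\quad H_{xxx}=\tfrac{25}{16}.
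\end{gather*}
The eigenvalues are $\pm i\omega$ with $\omega^2=\beta H_y$. We apply formula (3.4.11) of \cite{gh} in the coordinates $(y,\beta(x-\frac15)/\omega)$. The first Lyapunov coefficient has the sign of
\[
H_{yyx}-\frac{H_{yx}H_{yy}}{H_y}+\frac{H_yH_{xxx}-H_{yx}H_{xx}}\beta=\frac14-\frac{25}{4\beta},
\]
which is positive. The Hopf bifurcation is thus nondegenerate and subcritical, and it persists for small $\epsilon>0$. Hence there are $(\epsilon,r)$ arbitrarily close to $(0,4/5)$, with $\epsilon>0$, for which an LAS endemic SLE is surrounded by a wave.

Every endemic SLE satisfies $x\le1-r$ and \eqref{eq:null}. The right side of \eqref{eq:null} must be positive, so $x$ is bounded away from zero and $e^y$ is bounded. Thus $x=1-r+O(\epsilon)$, and $(y,x)$ is close to $(0,1/5)$. The implicit function theorem now gives uniqueness.

The disease-free SLE has $x=1/(1+e^a)<1/5$, so Lemma~\ref{lem:basic}(iii) applies for $r$ near $4/5$. A trajectory with small $I(0)>0$ starts outside the wave and stays outside it. Its $\omega$-limit set contains no SLE, and is a wave by the Poincar\'e--Bendixson theorem.
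\end{proof}

\end{document}
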